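# The price of coordination: Optimal sketch size for coordinated $L_p$ neighborhood sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete node embeddings can be computed by merging small sketches along the edges of a graph and drawing coordinated samples from the results. We determine how large these sketches must be. Let $\varepsilon$ bound both the error in the sampling distribution and the loss in collision probability relative to the optimal guarantee for correlated sampling. For $n$-dimensional vectors, constant merge depth and $n^{-1/p}\le\varepsilon\le 1/\mathrm{polylog}\,n$, the optimal size of a coordinated $L_p$ sampler is $\Theta(\varepsilon^{-p})$ bits for $0<p<2$, $\Theta(\varepsilon^{-2}\log(2+\varepsilon^2n))$ bits for $p=2$, and $\Theta(\varepsilon^{-2}n^{1-2/p})$ bits for $p>2$. The lower bounds are unconditional, apply to arbitrary mergeable sketches, and use only nonnegative vectors. In particular, the $1/\varepsilon^2$ words per node that LoNe Sampler allots to $L_2$ sampling are necessary, and an error-free coordinated $L_1$ sampler needs $\Omega(n)$ bits. Without coordination, polylogarithmic size suffices for all $p\le2$, even at polynomially small error.

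## 1 Introduction

A discrete embedding describes a graph node by a list of nodes or attributes sampled from its neighborhood. Two embeddings are compared by counting the positions in which they agree. The samples must therefore be *coordinated*: nodes with similar neighborhoods should often receive the same sample.

Kutzkov's LoNe Sampler [1] computes such samples in $k$ rounds. In each round, every node merges the sketches of its neighbors. The stated sketch sizes are $O(1)$ words for uniform sampling, $O(\log n)$ words for $L_1$ sampling, and $O(1/\varepsilon^2+\log n)$ words for $L_2$ sampling with error $\varepsilon$. The term $1/\varepsilon^2$ looks removable. It comes from estimating a norm, and Jayaram and Woodruff [12] showed that $L_p$ sampling needs no polynomial dependence on $1/\varepsilon$. We prove that coordination brings this dependence back, for every $p>0$.

A small example explains both the right guarantee and the obstacle. Four nodes have the keyword sets
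$$\{a,b,c\},\qquad\{a,b,d\},\qquad\{a,c,d\},\qquad\{b,c,d\}.$$
Any two of the uniform distributions on these sets are at total variation distance $\Delta=1/3$. Theorems 2 and 3 of [1] aim at collision probability $1-\Delta=2/3$. This cannot be achieved: no keyword lies in all four sets, so at most three of the six pairs agree. The best general guarantee is $(1-\Delta)/(1+\Delta)$ [6], which here equals $1/2$. A sampler that comes close to it must almost always give exactly three of the nodes the same sample. We show that such consistency requires precise knowledge of the frequencies.

Put
$$
\Phi_p(n,\varepsilon)=
\begin{cases}
\varepsilon^{-p} & 0<p<2,\\
\varepsilon^{-2}\log(2+\varepsilon^2n) & p=2,\\
\varepsilon^{-2}n^{1-2/p} & p>2.
\end{cases}
$$
Our results are the following.

- **A lower bound for all sketches.** A mergeable $L_p$ sampler that is within $\varepsilon\ge n^{-1/p}$ of the optimal guarantee needs $\Omega(\Phi_p(n,\varepsilon))$ bits, even for a single merge (Theorem 1). Smaller error requires $\Omega(n)$ bits.
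- **A matching sketch.** For merge depth $k$, size $O(\Phi_p(n,\varepsilon)\log(k+1))$ suffices, plus a term that is of lower order once $\varepsilon\le1/\mathrm{polylog}\,n$ (Theorem 2).
- **Optimal neighborhood sampling.** For $p\le2$ the bounds carry over to the $k$-hop neighborhoods of undirected graphs, for every fixed $k\ge2$ (Theorem 3). For $p=2$ the optimal size is $\Theta(1/\varepsilon^2)$ words.

**Organization of the paper.** Section 2 defines the problem and outlines the argument. Sections 3 and 4 prove the lower and upper bounds, and Section 5 applies them to graphs. Section 6 covers related work and Section 7 lists open questions.

## 2 Notation and overview of techniques

The exponent $p>0$ is fixed, and hidden constants may depend on it. A word has $\Theta(\log n)$ bits. We identify a set with its indicator vector.

**$L_p$ sampling.** The *mass* of a nonzero vector $f\in\mathbb N^n$ is $\|f\|_p^p$, and its $L_p$ distribution is $\mu_f(x)=f[x]^p/\|f\|_p^p$. Let $\Delta(f,g)$ be the total variation distance between $\mu_f$ and $\mu_g$. The triangle inequality gives
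$$\Delta(f,g)\le \sum_x|f[x]^p-g[x]^p|\,\big/\,\|f\|_p^p. \tag{1}$$

**Mergeable sketches.** A *sum network* is a directed acyclic graph. Each source holds a nonzero vector in $\mathbb N^n$, and every other node $u$ represents the sum $f_u$ of the vectors of its in-neighbors. The *depth* is the length of a longest path.

A *mergeable sampler* (compare [2]) computes the sketch of a source from its vector, and the sketch of any other node from the sketches of its in-neighbors. From the sketch of $u$ it extracts a sample $s_u\in[n]\cup\{\bot\}$. All nodes use the same rules, a shared random seed, and independent local coins. The seed is free and computation is unrestricted. The *size* is the largest expected length of a sketch, written in a prefix-free code. A lower bound on this size also bounds the worst-case length.

**Work objective.** A sampler is *$\varepsilon$-coordinated* if, for all nodes $u,v$ of any network,

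- **(C1)** the law of $s_u$ is within total variation distance $\varepsilon$ of $\mu_{f_u}$, and
- **(C2)** $\Pr[s_u=s_v]\ge \dfrac{1-\Delta}{1+\Delta}-\varepsilon$, where $\Delta=\Delta(f_u,f_v)$.

With unlimited size, $\varepsilon=0$ is achieved by the *exponential race* [4, 17]. Draw independent standard exponentials $r_x$ and output the $x$ that maximizes $f[x]/r_x^{1/p}$. Conditioning on $r_x$ shows that a coordinate $x$ in both supports wins for both $f$ and $g$ with probability
$$\Big(\sum_y\max\Big\{\frac{\mu_f(y)}{\mu_f(x)},\frac{\mu_g(y)}{\mu_g(x)}\Big\}\Big)^{-1}\ge\frac{\min\{\mu_f(x),\mu_g(x)\}}{1+\Delta(f,g)}.$$
Summing over $x$ gives (C2).

**Overview.** The lower bound cannot assume that the sampler runs a race. Instead, the four-set example lets us replace an unknown part of a vector by a known part. With constant probability the replacement is harmless, and in that case it changes the sample only with probability $O(\varepsilon)$.

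Now raise the weight of one item in $T$ equal steps, where $\varepsilon T$ is a small constant. With noticeable probability the item becomes the sample at some step, and this step does not depend on the unknown part. At that step the sampler detects a tiny contribution to the item from the incoming sketches. Since the sketches do not know which item will be tested, they must carry information about many items. For $p=2$ there are logarithmically many scales of such tests, and their costs add up.

## 3 The lower bound

We use only a single merge, in a generous form. In a *one-merge scheme*, some number $K\ge0$ of senders hold sets $S_1,\dots,S_K\subseteq[n]$, and a referee holds a vector $g$. There is a seed $R$. A *run* draws common coins $\rho$ and i.i.d. private coins $\zeta_1,\dots,\zeta_K$. Sender $j$ sends a sketch $\sigma(R,\rho,\zeta_j,S_j)$ of expected length at most $b$. The referee sees $g$, the sketches, the seed and all coins, and outputs a sample for $g+\sum_jS_j$.

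We require (C1) for every run, and (C2) for any two runs with the same seed and independent coins. A mergeable sampler yields such a scheme, because two disjoint stars form a sum network.

For every vector $f$, let $s(f)$ be the output of a run with no senders, $g=f$, and its own independent coins. By (C2), any other run with total vector $f'$ satisfies
$$\Pr[\text{output}\ne s(f)]\le 2\Delta(f,f')+\varepsilon. \tag{2}$$

### 3.1 Four vectors

Let $A,B,C,D$ be nonzero vectors with disjoint supports, which we call *blocks*. We say that a coordinate lies in a block if it lies in its support. Consider the samples
$$s(A+B+C),\quad s(A+B+D),\quad s(A+C+D),\quad s(B+C+D).$$
Call the outcome *regular* if each sample lies in the support of its vector and exactly three samples are equal. Let $\mathcal E$ be the event that $s(B+C+D)$ does not lie in $B$. This event does not involve $A$.

**Lemma 1.** *Suppose that all four blocks have mass in $(1\pm\delta)\Lambda$. The outcome is regular with probability $1-O(\varepsilon+\delta)$, and*
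$$\Pr[\,s(A+C+D)\text{ lies in }A,\text{ and }\mathcal E\,]\ge 1/6-O(\varepsilon+\delta).$$
*In a regular outcome, every coordinate $x$ outside $B,C,D$ satisfies:*

- *(a) if $s(A+B+C)=s(A+B+D)=x$, then $s(A+C+D)=x$;*
- *(b) if $s(A+C+D)=x$ and $\mathcal E$ holds, then $s(A+B+C)=s(A+B+D)=x$.*

**Proof.** We may assume $\delta\le1/10$. Any two of the four vectors have $\Delta\le1/3+O(\delta)$. By (C2), the expected number of equal pairs is at least $3-O(\varepsilon+\delta)$. By (C1), all samples lie in their supports with probability at least $1-4\varepsilon$. In that case they cannot all be equal, so there are three equal pairs if the outcome is regular and at most two otherwise. This proves the first claim.

In a regular outcome, call the repeated sample the *leader*. It lies in one block, and it is the sample of exactly the three vectors that contain this block.

Under the hypothesis of (a), the leader is $x$ and lies in $A$, which gives the conclusion. Under the hypothesis of (b), the leader is not in $B$ because of $\mathcal E$. It is not in $C$ or $D$, since it would then equal $s(A+C+D)=x$. Hence it lies in $A$ and equals $x$.

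Let $\pi_A,\dots,\pi_D$ be the probabilities of a regular outcome with the leader in the respective block. By (C2), any two of them sum to at least $1/2-O(\varepsilon+\delta)$. Their total is at most one, so each is at least $1/4-O(\varepsilon+\delta)$. By (C1), $\mathcal E$ fails with probability at most $1/3+O(\varepsilon+\delta)$, and it fails whenever the leader is in $B$. Thus the leader is in $A$ and $\mathcal E$ holds with probability at least $\pi_A-(1/3-\pi_B)-O(\varepsilon+\delta)\ge 1/6-O(\varepsilon+\delta)$. $\square$

### 3.2 The merge must notice single items

Arrange $MQ$ coordinates as pairs $(i,y)$ of a *cell* $i\in[M]$ and a *letter* $y\in[Q]$. Each sender will hold one letter per cell, so its set is a string $S\in[Q]^M$. Its *message* is $Y=(\zeta,\sigma(R,\rho,\zeta,S))$.

Let $\omega$ consist of $R$, $\rho$ and the function $s(\cdot)$. Given $\omega$, a set of cells $U$ and $z\in[Q]^U$, let $P_{U,z}$ be the law of $Y$ when $S$ is uniform subject to $S_U=z$. For $i\notin U$, define the *sensitivity*
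$$\varphi(i,y;U,z)=h^2\big(P_{U\cup\{i\},(z,y)},\,P_{U,z}\big),$$
where $h^2(P,P')=1-\int\sqrt{dP\,dP'}$ is the squared Hellinger distance.

We use the following standard facts. The function $h$ is a metric, and total variation distance is at most $\sqrt2\,h$. Its square is jointly convex, subadditive over products, and at most the relative entropy.

**Lemma 2.** *There are constants $c_0\in(0,1]$ and $L_0$ with the following property. Let $K,L,M,Q,T$ be positive integers such that $K=1$ if $p<2$, and*
$$\varepsilon T\le c_0,\quad L_0\le L\le M,\quad Q\ge\max\{2,K\},\quad MQ+4\le n,\quad KM\le c_0L(KT)^p.$$
*Choose uniformly a set $U$ of $L-1$ cells, a cell $i\notin U$, a letter $y$ and a string $z\in[Q]^U$. Then, over these choices and $\omega$,*
$$\Pr\big[\varphi(i,y;U,z)\ge10^{-5}/K\big]\ge \frac1{80L}.$$

**Proof.** Hidden constants do not depend on $c_0$ or $L_0$.

*The input.* Choose a uniform set $W$ of $L$ cells. Independently for each $i\in W$, choose uniformly

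- an ordered pair of distinct *planted items* $x_i^0,x_i^1$ in cell $i$,
- a bit $a_i$, and
- an offset $w_i\in\{0,\dots,T-1\}$.

In cell $i\in W$, all $K$ senders hold $x_i^{a_i}$. Outside $W$ they hold independent uniform letters, which we call the *background*. The referee adds weight $Kw_i$ to $x_i^1$ and weight $K(T-1-w_i)$ to $x_i^0$.

With $t=w+a$, the items $x_i^1$ and $x_i^0$ have total weights $Kt_i$ and $K(T-t_i)$. The mass of all planted items is
$$\Psi(t)=\sum_{i\in W}\psi(t_i),\qquad\psi(l)=K^p\big(l^p+(T-l)^p\big)=\Theta((KT)^p).$$
Let $\bar\Psi=\mathbb E\,\Psi(t)$ and $\Lambda=1.1\bar\Psi=\Theta(L(KT)^p)$. Call $t$ *feasible* if $\Psi(t)\le1.05\bar\Psi$. Put
$$\alpha=\min\{2,1+p\},\qquad\beta=\min\{1/p,\,1-1/\alpha\}>0,\qquad\eta=\varepsilon+L^{-\beta}/T.$$
Then $\Lambda^{-1/p}=O(\eta)$. By the choice of $c_0$ and $L_0$, we can make $T\eta$ smaller than any given constant.

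*The blocks.* Each block receives one of four spare coordinates. A *pad* of nominal mass $v=\Theta(\Lambda)$ is such a coordinate with weight $\lceil v^{1/p}\rceil$. Its true mass is $v+O(\eta\Lambda)$.

- $A(t)$ consists of the planted items and a pad of nominal mass $\max\{\Lambda-\Psi(t),\,0.05\bar\Psi\}$.
- $B$ consists of the summed background and a pad of nominal mass $\Lambda$ minus the expected background mass.
- $C$ and $D$ are pads of nominal mass $\Lambda$.

We check the mass of $B$. If $K=1$, the background has mass exactly $M-L$. Otherwise $p\ge2$. In one cell, the number of other senders that share the letter of a given sender is binomial with mean at most one, so all its moments are $O(1)$. The mass of the cell therefore has mean $O(K)$, and deleting one sender changes it by an amount with second moment $O(1)$. By the Efron–Stein inequality its variance is $O(K)$.

The cells are independent, so the background mass has mean and variance $O(KM)=O(c_0\Lambda)$. For small $c_0$ the mean is at most $\Lambda/2$. The standard deviation is zero if $K=1$, and $O(\sqrt\Lambda)=O(\eta\Lambda)$ if $p\ge2$. Hence for every feasible $t$, Lemma 1 applies with a random $\delta$ of expectation $O(\eta)$.

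*The test.* The referee knows $W$, the planted items and $w$, but not $a$. It therefore builds the pad of $A$ from $\mathbb E[\Psi(t)\mid w]$ in place of $\Psi(t)$. Given $w$, the difference of these two numbers is a sum of terms $\pm d_i/2$ with independent uniform signs, where $d_i=\psi(w_i+1)-\psi(w_i)$.

We have $(l+1)^p-l^p\le\max\{1,p\}(l+1)^{p-1}$ and $\alpha(p-1)>-1$. It follows that $\mathbb E|d_i|^\alpha=O((K^pT^{p-1})^\alpha)$, and so
$$\mathbb E\big|\Psi(t)-\mathbb E[\Psi(t)\mid w]\big|\le\mathbb E\|d\|_2\le\mathbb E\|d\|_\alpha=O(L^{1/\alpha}K^pT^{p-1})=O(\eta\Lambda).\tag{3}$$

The referee decodes the same messages twice. Both times its vector contains its planted weights and the pads of $A$ and $B$. The first time it adds $C$, and the second time it adds $D$. Let $\hat x$ be the common output if the two outputs agree, and $\bot$ otherwise. By (1), (2) and (3), the two outputs equal $s(A(t)+B+C)$ and $s(A(t)+B+D)$ with probability $1-O(\eta)$.

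Define the *reference sample* $x^*(t)=s(A(t)+C+D)$, which does not depend on the background. Let $\mathcal B$ be the event that $t$ is feasible and that either one of the two equalities above fails or the outcome in Lemma 1 is not regular. Then $\Pr[\mathcal B]=O(\eta)$. If $t$ is feasible and $\mathcal B$ does not occur, every planted item $x$ satisfies
$$\hat x=x\ \Longrightarrow\ x^*(t)=x,\qquad\qquad x^*(t)=x\text{ and }\mathcal E\ \Longrightarrow\ \hat x=x. \tag{4}$$

*Varying one weight.* Choose $i\in W$ uniformly and put $x=x_i^1$. Let $\xi$ consist of $\omega$, $W$, the planted items, $i$, and all pairs $(w_{i'},a_{i'})$ with $i'\ne i$. For $0\le l\le T$, let $t^{(l)}$ be $t$ with its $i$-th entry set to $l$. Then $\xi$ determines every $x^*(t^{(l)})$.

The event $\mathcal E$ depends only on $\omega$, $W$ and the background. Write $e=\Pr[\mathcal E\mid\omega,W]$. Call $\xi$ *live* if $e\ge1/50$, all $t^{(l)}$ are feasible, and $x^*(t^{(l)})=x$ for some $l$. We claim that
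$$\Pr[\xi\text{ is live}]\ge\frac1{20L}.\tag{5}$$

Call $t$ *typical* if $|\Psi(t)-\bar\Psi|\le0.01\bar\Psi$. By Chebyshev's inequality this has probability $1-O(1/L)$. For large $L_0$, changing one entry of a typical $t$ leaves it feasible.

Fix a typical $t$. By Lemma 1, $x^*(t)$ lies in $A(t)$ and $\mathcal E$ holds with probability at least $1/6-O(\eta)$. The pad of $A(t)$ has nominal mass at most $\Lambda/10$, so by (C1) it is the reference sample with probability at most $1/30+O(\eta)$. Also $\Pr[\mathcal E\text{ and }e<1/50]\le1/50$.

Since $1/6-1/30-1/50>1/10$, with probability at least $1/10$ the vector $t$ is typical, $e\ge1/50$, and $x^*(t)$ is a planted item. Exchanging the two planted items in every cell, together with $a\mapsto1-a$ and $w\mapsto T-1-w$, preserves the distribution and all the vectors. So half of this probability belongs to items with superscript 1. The cell $i$ is uniform and independent, which proves (5).

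*The step at which the sample changes.* Define
$$\mathrm{err}(\xi)=\sum_{w_i,a_i}\Pr\big[\mathcal B\text{ and }x\in\{\hat x,x^*(t)\}\ \big|\ \xi,w_i,a_i\big].$$
The sum has $2T$ terms. None of $\mathcal B$, $\hat x$ and $x^*(t)$ depends on the choice of $i$. Hence
$$\mathbb E\,\mathrm{err}(\xi)\le2T\cdot\frac2L\Pr[\mathcal B]=O(T\eta/L).\tag{6}$$

Let $\mathrm{tv}(\xi)$ be the total variation distance between the laws of $(Y_1,\dots,Y_K)$ given $(\xi,a_i=0)$ and given $(\xi,a_i=1)$. These laws do not depend on $w_i$. We show that every live $\xi$ satisfies
$$\mathrm{tv}(\xi)+\mathrm{err}(\xi)\ge1/50.\tag{7}$$

Let $l$ be the least index with $x^*(t^{(l)})=x$. If $l=0$, then for $w_i=a_i=0$ the reference sample has weight zero. The outcome is not regular, and $\mathrm{err}(\xi)\ge1$.

If $l\ge1$, fix $w_i=l-1$. Now $\hat x$ is a fixed function of the messages. For $a_i=1$ the reference sample is $x$, so by (4) the probability that $\hat x=x$ is at least $e$ minus the corresponding term of $\mathrm{err}(\xi)$. For $a_i=0$ the reference sample is not $x$, so this probability is at most the corresponding term of $\mathrm{err}(\xi)$. Subtracting gives (7).

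By (6) and Markov's inequality, $\Pr[\mathrm{err}(\xi)\ge1/100]\le1/(40L)$ when $T\eta$ is small enough. With (5) and (7), this gives $\Pr[\mathrm{tv}(\xi)\ge1/100]\ge1/(40L)$.

*From $K$ messages to one.* Let $U=W\setminus\{i\}$, let $z$ be the letters that the senders hold on $U$, and let $y^0,y^1$ be the planted letters in cell $i$. Given $\xi$ and $a_i$, the messages are i.i.d. with law $P_{W,(z,y^{a_i})}$. The facts about $h$ yield
$$\mathrm{tv}(\xi)^2\le4K\big(\varphi(i,y^0;U,z)+\varphi(i,y^1;U,z)\big).$$
So with probability at least $1/(40L)$, one of the two sensitivities is at least $10^{-5}/K$. Each has the distribution in the statement. $\square$

### 3.3 Counting the bits

A short sketch has small average sensitivity. For $p\ne2$, one application of Lemma 2 therefore suffices. For $p=2$ we apply it for many values of $K$ and $L$ with the same product. A sender does not know $K$, so one sketch must pass all these tests. To add their costs, we compare the sensitivities at all scales with a single random variable.

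**Theorem 1.** *For every $p>0$ there is $\varepsilon_0>0$ such that, for $n^{-1/p}\le\varepsilon\le\varepsilon_0$, every $\varepsilon$-coordinated one-merge scheme has size $b=\Omega(\Phi_p(n,\varepsilon))$. This holds even if the number of senders and all entries are $O(n^{1/p})$. In particular, error $\varepsilon\le n^{-1/p}$ requires size $\Omega(n)$.*

**Proof.** Let $S$ be uniform in $[Q]^M$, and let $|U|\le M/2$. For $i\notin U$, the mean of $\varphi(i,y;U,z)$ over $\omega,y,z$ is at most $I(S_i;Y\mid S_U,\omega)$. The letters are independent, so the sum of these informations over $i\notin U$ is at most $I(S;Y\mid S_U,\omega)\le H(\sigma\mid\zeta,\omega)\le b$. Thus, for uniform $i\notin U$,
$$\mathbb E\,\varphi(i,y;U,z)\le2b/M.\tag{8}$$
Put $T=\lfloor c_1/\varepsilon\rfloor$ for a small constant $c_1\le c_0$. Then choose $\varepsilon_0$ so that $c_0T^p\ge4$ and $n\ge8$.

*One scale.* Let $K=1$ if $p\le2$, and $K=\lfloor\varepsilon n^{1/p}\rfloor$ if $p>2$. Let
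$$Q=K+1,\qquad L=L_0,\qquad M=\lfloor c_0LK^{p-1}T^p\rfloor\ge2L.$$
Since $KT\le c_1n^{1/p}$, we have $MQ\le n/2$ for small $c_1$. Lemma 2 and (8) give
$$b=\Omega\big(M/(KL)\big)=\Omega(K^{p-2}T^p).$$
This proves the bound for $p\ne2$, and also for $p=2$ when $\varepsilon^2n=O(1)$.

*Many scales.* Let $p=2$, and let $\Gamma$ be the largest power of two not exceeding $\varepsilon\sqrt n$. We may assume that $\Gamma$ exceeds a large constant and that $b\le T^2\ln\Gamma$. Put $Q=\Gamma$ and $M=\lfloor c_0T^2\Gamma\rfloor\ge4\Gamma$. Lemma 2 applies with $K=\Gamma/L$ for every power of two $L\in[L_0,\sqrt\Gamma]$.

Choose uniformly a set $\Pi$ of $\lfloor M/2\rfloor$ cells, a cell $i\notin\Pi$ and a letter $y$. Given $(\omega,\Pi,i,y)$, define
$$F(z)=\varphi(i,y;\Pi,z)\in[0,1]\quad(z\in[Q]^\Pi),\qquad\bar F=\mathbb E_zF(z).$$
The random variable $\bar F$ does not depend on $L$. By (8),
$$\mathbb E\bar F\le2b/M=O(\ln\Gamma/\Gamma).\tag{9}$$

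Fix a scale $L$ and put $\tau_L=10^{-5}L/\Gamma$. Let $U$ be a uniform subset of $\Pi$ of size $L-1$, and let $F_U=\mathbb E[F\mid z_U]$. Joint convexity gives $\varphi(i,y;U,z_U)\le F_U$. Lemma 2 therefore implies
$$\Pr[F_U\ge\tau_L]\ge\frac1{80L}.\tag{10}$$

We next show that $F_U$ is rarely large unless $\bar F$ is large. Condition on $(\omega,\Pi,i,y)$ with $\bar F>0$, and let $Z$ have density $F/\bar F$ with respect to the uniform distribution. Shearer's inequality states that $\mathbb E_UH(Z_U)\ge(|U|/|\Pi|)H(Z)$. Written in terms of relative entropy, it gives
$$\mathbb E\Big[F_U\ln\frac{F_U}{\bar F}-F_U+\bar F\Big]\le\frac L{|\Pi|}\,\mathbb E\Big[F\ln\frac F{\bar F}\Big]\le\frac L{|\Pi|}\,\bar F\ln\frac1{\bar F}.$$
The expression inside the left expectation is nonnegative. It is at least $\tau_L$ if $F_U\ge\tau_L$ and $\bar F\le\tau_L/8$, since $\ln 8>2$. Remove the conditioning, and use (9) and the concavity of $v\ln(1/v)$:
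$$\Pr[F_U\ge\tau_L,\ \bar F\le\tau_L/8]\le\frac{L}{|\Pi|\,\tau_L}\cdot O\Big(\frac{\ln^2\Gamma}\Gamma\Big)=O\Big(\frac{\ln^2\Gamma}\Gamma\Big)\le\frac1{160L}.$$
The last step uses $L\le\sqrt\Gamma$. Together with (10), we obtain $\Pr[\bar F>\tau_L/8]\ge1/(160L)$.

The intervals $(\tau_L/16,\tau_L/8]$ are disjoint, and there are $\Omega(\log\Gamma)$ of them. Hence
$$\frac{2b}M\ge\mathbb E\bar F\ge\sum_L\frac{\tau_L}{16}\cdot\frac1{160L}=\Omega\Big(\frac{\log\Gamma}\Gamma\Big),$$
and $b=\Omega(T^2\log\Gamma)$, as required.

In all cases $\Lambda=O(n)$ and $K\le n^{1/p}$, which gives the bound on the entries. Finally, $\Phi_p(n,n^{-1/p})=\Theta(n)$. $\square$

## 4 A matching sketch

We approximate the exponential race, following the reweighting approach of [3, 11, 14]. A coarse sketch finds the few candidates that could win. A fine sketch with a constant number of rows decides between them. Its counters are rounded at every merge, an idea taken from [13].

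A row of a CountSketch [10] hashes the coordinates into $m$ counters with random signs, and estimates a coordinate by its signed counter. The sketch reports the median over its rows.

Let $q=\min\{p,2\}$, $\kappa=\max\{1,n^{1-2/p}\}$, $a=\min\{p,1\}$ and $\ell=\lceil2/a\rceil$. Let $N$ be an upper bound on $n$, $1/\varepsilon$, the number of nodes and all entries. We use the following known result [15]: a linear sketch of $\mathrm{polylog}\,N$ bits estimates $\|f\|_q$ within a factor of two with probability at least $1-N^{-3}$.

> **Algorithm 1: Coordinated $L_p$ sampling in a sum network of depth $k$.**
>
> The seed contains standard exponentials $r_x$ and independent randomness for the three parts below. Put $\tilde f[x]=f[x]/r_x^{1/p}$. A source computes each part directly, and any other node adds the parts it receives. Node $u$ stores:
>
> 1. A norm sketch. Let $F_u$ be its estimate of $\|f_u\|_q$, clipped to $[1,Nn^{1/q}]$.
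> 2. A *coarse* CountSketch of $\tilde f_u$, with $O(\log N)$ rows of $\kappa\,\mathrm{polylog}\,N$ counters.
> 3. A *fine* CountSketch of $\tilde f_u$, with $2\ell-1$ rows of $m=\lceil\Phi_p(n,\varepsilon)\rceil$ counters. Each counter is rounded at random, without bias, to an adjacent multiple of $\delta_u=\varepsilon F_u/\sqrt{\kappa(k+1)}$. Only the integer multiplier is stored.
>
> To sample, list the coordinates whose coarse estimate is at least $3/4$ of the largest one. Return the listed coordinate with the largest fine estimate.

**Theorem 2.** *For $p>0$, $0<\varepsilon\le1/2$ and depth $k\ge1$, there is an $\varepsilon$-coordinated mergeable $L_p$ sampler of size*
$$O\big(\Phi_p(n,\varepsilon)\log(k+1)+\kappa\,\mathrm{polylog}\,N\big).$$

**Proof.** We show that each node returns the winner of the race with probability $1-O(\varepsilon)$. Conditions (C1) and (C2) then follow after scaling $\varepsilon$ by a constant. Fix a node $u$, write $f=f_u$, and normalize so that $\|f\|_p=1$. The *clocks* $\theta_x=\tilde f[x]^{-p}$ are independent exponentials with rates $\mu_f(x)$.

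*One row.* Put $Z(\tau)=\sum_x\min\{1,\tilde f[x]^2/\tau^2\}$. Given $\tilde f$, an unrounded row with $m$ counters errs by more than $\tau$ on a fixed coordinate with probability at most $Z(\tau)/m$. This follows from a union bound for the entries above $\tau$ and Chebyshev's inequality for the rest. The same bound holds for the event that a fixed counter exceeds $\tau$ in absolute value.

Since $\Pr[\tilde f[x]>v]\le\mu_f(x)v^{-p}$,
$$\mathbb E Z(\tau)\le\frac2{\tau^2}\int_0^\tau v\min\{n,v^{-p}\}\,dv=O(\Phi_p(n,\tau)).$$
For the fine sketch and all $t\ge1$, this gives
$$\mathbb EZ(t\varepsilon)/m=O(t^{-a}),\qquad 1/m=O(\varepsilon^a).\tag{11}$$

*The list.* The smallest clock is a standard exponential, so $\max\tilde f\ge(\ln N)^{-1/p}$ with probability at least $1-\varepsilon$. Let $\tau_0=(\ln N)^{-1/p}/9$. A Chernoff bound gives $Z(\tau_0)\le\kappa\,\mathrm{polylog}\,N$ with probability at least $1-\varepsilon$.

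Thus with probability $1-O(\varepsilon)$, all coarse estimates are within $\frac18\max\tilde f$ of the truth. This remains so if the coarse sketch rounds the factors $r_x^{-1/p}$ to multiples of $1/\mathrm{poly}(N)$, so that its counters take $O(\log N)$ expected bits. The list then contains the winner, and every listed $x$ has $\tilde f[x]\ge\frac12\max\tilde f$.

*Rounding.* With probability at least $1-N^{-2}$, all norm estimates in the network are correct. Condition on this event, which is independent of the race and of the CountSketch hash functions.

Let $W_v$ be the number of paths from $v$ to $u$. Given the seed, the rounding errors in one counter position form a martingale difference sequence in topological order. The accumulated error at $u$ therefore has second moment at most $\sum_vW_v^2\delta_v^2$.

Group the nodes into $k+1$ classes by their longest distance from a source. A path meets each class at most once, so the sum of $W_vf_v$ over one class is at most $f$ entrywise. Nonnegative vectors satisfy $\sum_j\|g_j\|_q^2\le\|\sum_jg_j\|_q^2$. For $1\le q\le2$ this follows from the superadditivity of $q$-th powers, and for $q<1$ from the reverse Minkowski inequality. The second moment is thus at most
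$$4\varepsilon^2\|f\|_q^2/\kappa\le4\varepsilon^2.\tag{12}$$

*The comparison.* Condition on $x$ winning with $\theta_x=y$, and on another coordinate $x'$ having $\theta_{x'}=y+v$. The joint density is at most $\mu_f(x)\mu_f(x')e^{-y}$. If the list is correct, only $v\le(2^p-1)y$ matters. In that range the gap $g=\tilde f[x]-\tilde f[x']$ is $\Omega(vy^{-1-1/p})$.

The other clocks remain independent and become stochastically larger. So $Z(\tau)$ is dominated by two plus its unconditioned version. That version is a sum of independent variables in $[0,1]$, and its $\ell$-th moment is $O((1+\mathbb EZ(\tau))^\ell)$.

A median errs by more than $t\varepsilon$ only if $\ell$ rows do. By (11), before rounding this has probability
$$O\big((t^{-a}+\varepsilon^a)^\ell\big)=O(t^{-2}+\varepsilon^2).$$
By (12), rounding moves the median by more than $t\varepsilon$ with probability $O(t^{-2})$. Taking $t\varepsilon=g/5$, the fine estimate of $x'$ reaches that of $x$ with probability $O(\min\{1,\varepsilon^2/g^2\}+\varepsilon^2)$. Summing over $x$ and $x'$ bounds the probability of a wrong comparison by
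$$O\Big(\int_0^\infty e^{-y}\int_0^{2^py}\Big(\min\Big\{1,\frac{\varepsilon^2y^{2+2/p}}{v^2}\Big\}+\varepsilon^2\Big)\,dv\,dy\Big)=O(\varepsilon).$$

*Size.* An unrounded fine counter exceeds $t\varepsilon\|f\|_q/\sqrt\kappa$ in absolute value with probability $O(t^{-a})$. For $p\le2$ this is (11). For $p>2$ it follows from Chebyshev's inequality, since $\mathbb E\|\tilde f\|_2^2=O(\|f\|_2^2)$ and $m\ge\kappa/\varepsilon^2$. By (12), the rounded counter obeys the same tail bound.

The stored integer therefore exceeds $t\sqrt{k+1}$ in absolute value with probability $O(t^{-a})$, and it takes $O(\log(k+1))$ expected bits. If a norm estimate fails, the clipping keeps the cost at $O(\log N)$ expected bits per counter. This happens with probability at most $N^{-2}$ and is negligible. $\square$

For constant $k$, $N=\mathrm{poly}(n)$ and $n^{-1/p}\le\varepsilon\le1/\log^Cn$ with a large enough constant $C$, Theorems 1 and 2 agree up to a constant factor.

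## 5 Local neighborhood sampling

As in [1], let $f_u^k$ be row $u$ of the sum of the powers $0,\dots,k$ of the adjacency matrix. Thus $f_u^k[x]$ counts the walks of length at most $k$ from $u$ to $x$.

In a *$k$-round propagation algorithm*, each node initially knows $n$, the seed, its identifier and its local coins. In each round it sends one sketch to all its neighbors, and after round $k$ it outputs a sample. This includes the template in Algorithm 1 of [1]. The size is the largest expected length of a sketch.

**Theorem 3.** *Fix $0<p\le2$ and $k\ge2$. There are $\gamma,\varepsilon_1>0$ such that the following holds for $n^{-\gamma}\le\varepsilon\le\varepsilon_1$. A $k$-round propagation algorithm that satisfies (C1) and (C2) for the vectors $f_u^k$ on all undirected $n$-node graphs has size*
$$\Omega(\varepsilon^{-p})\ \text{ if }p<2,\qquad\Omega(\varepsilon^{-2}\log n)\ \text{ if }p=2.$$
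*Both bounds are attained when, in addition, $\varepsilon\le1/\log^Cn$ for a large enough constant $C$.*

**Proof.** The recurrence $f_u^j=\mathbf 1_u+\sum_{v\sim u}f_v^{j-1}$ describes a sum network of depth $k$ with $N=\mathrm{poly}(n)$. The upper bound is thus Theorem 2.

For the lower bound, we build a one-merge scheme in dimension $n_0=\lceil n^{4\gamma}\rceil$. By Theorem 1, we may assume that the number of senders plus the largest entry of $g$ is at most $H=O(n_0^{1/p})$. Write $g$ as the sum of its level sets. A run then involves at most $H$ sets.

Represent each coordinate by $n_1=\lceil H^{1+p}/\varepsilon\rceil$ fixed *item nodes*. For each set in the run, create a *middle node* adjacent to all item nodes of its coordinates. Join the middle nodes to a root, and attach a path of length $k-2$ from the root to a node $u$. Divide the identifiers into three equal ranges, for item nodes, middle nodes, and the path including the root. Draw the identifiers of middle and path nodes independently from their ranges. Unused identifiers become isolated nodes. For small $\gamma$ all nodes fit, and the identifiers of two runs are distinct with probability at least $1-\varepsilon$.

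Let $f$ be the total vector of the run. Every item node of coordinate $x$ has frequency $f[x]$ in $f_u^k$. The other $O(H)$ nodes in the support have frequency $O(H)$ each, so they carry an $O(\varepsilon)$ fraction of the mass. The scheme outputs the coordinate that $s_u$ represents, or $\bot$ if $s_u$ is not an item node.

The output of $u$ depends on the item nodes only through their first-round sketches, and on the middle nodes only through their first two sketches. A first-round sketch does not depend on the edges. Put the coins of the item nodes into $R$. Put the identifiers and coins of the path and of the referee's middle nodes into $\rho$, and those of sender $j$'s middle node into $\zeta_j$. Each sender can compute its second-round sketch, and from these sketches the referee can compute $s_u$.

Two runs can be placed in one graph with shared item nodes. This changes neither their frequency vectors nor their outputs. The guarantee for that graph gives (C1) and (C2) for the scheme with error $O(\varepsilon)$. Since $\varepsilon\ge n_0^{-1/4}$, Theorem 1 applies, and $\log(2+\varepsilon^2n_0)=\Omega(\log n)$. $\square$

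### Discussion

Theorem 3 settles how far the sketch sizes in [1] can be reduced once the collision guarantee is put in its attainable form (C2). For $L_2$ sampling, $\Theta(1/\varepsilon^2)$ words are necessary and sufficient in the stated range. For $L_1$ sampling, a sketch of $O(\log n)$ words must have error $\Omega(1/\log^2n)$, however it is designed. Uniform sampling is the exception: with a shared random permutation, min-wise hashing [8] has error zero and stores one identifier.

The proof of the bound $\Omega(\varepsilon^{-p})$ for $p\le2$ uses a single sender. It therefore also applies to one-pass, insertion-only streaming algorithms, with the memory state serving as the sketch.

## 6 Related work

**$L_p$ sampling.** The samplers of [3, 14] have size polynomial in $1/\varepsilon$. Jayaram and Woodruff [12] removed this dependence for $p\le2$. For $p\le1$ and positive updates, Pettie and Wang [18] sample exactly with two words. These results concern only (C1). The lower bounds for a single sample in [14, 16] use deletions and are polylogarithmic at inverse-polynomial error. We know of no earlier lower bound on the sketch size needed for (C2).

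**Sketching the race.** Cohen, Pagh and Woodruff [11] implement the exponential race with composable heavy hitter sketches, exactly in two passes and approximately in one. This is the closest earlier algorithm. Theorem 2 follows their approach and sharpens the size to match the lower bound. Theorem 1 shows that no other coupling avoids the cost of the one-pass version.

**Correlated sampling.** Bavarian et al. [6] proved that the guarantee $(1-\Delta)/(1+\Delta)$ is optimal. Their tight examples include the sets that omit one element of the universe, of which our four sets are a special case. Broder and Mitzenmacher [9] showed that exact Jaccard collision probabilities force a min-wise structure. Lemma 1 is a small approximate statement of the same kind.

**Information lower bounds.** The use of Hellinger distance for an item planted at many players comes from Bar-Yossef et al. [5]. Adding costs over scales appears in the precision sampling lower bound of [3], and in Braverman and Zamir's $\Omega(\varepsilon^{-2}\log(\varepsilon^2n))$ bound for estimating the second frequency moment [7]. Bounds for norm estimation do not transfer directly, since one sample gives no accurate estimate of a norm. Lemma 2 supplies the missing link from collision probabilities to information about individual items.

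## 7 Conclusions and future work

We determined the sketch size of coordinated $L_p$ sampling for every $p>0$, up to constant factors, at constant merge depth and for $n^{-1/p}\le\varepsilon\le1/\mathrm{polylog}\,n$. The polynomial dependence on the error is the cost of coordination.

Three questions remain. What is the optimal size for larger $\varepsilon$, where the additive term in Theorem 2 dominates? Is the factor $\log(k+1)$ necessary for deep merges? Finally, our bounds concern algorithms that propagate sketches. Does coordination impose a comparable cost on the running time of algorithms with random access to the graph?

## References

1. K. Kutzkov. LoNe Sampler: Graph node embeddings by coordinated local neighborhood sampling. arXiv:2211.15114, 2022.
2. P. Agarwal, G. Cormode, Z. Huang, J. Phillips, Z. Wei, K. Yi. Mergeable summaries. *ACM TODS*, 2013.
3. A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. *FOCS*, 2011.
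4. O. Angel, Y. Spinka. Pairwise optimal coupling of multiple random variables. arXiv:1903.00632, 2019.
5. Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.
6. M. Bavarian, B. Ghazi, E. Haramaty, P. Kamath, R. Rivest, M. Sudan. The optimality of correlated sampling. arXiv:1612.01041, 2016.
7. M. Braverman, O. Zamir. Optimality of frequency moment estimation. *STOC*, 2025.
8. A. Broder, M. Charikar, A. Frieze, M. Mitzenmacher. Min-wise independent permutations. *JCSS*, 2000.
9. A. Broder, M. Mitzenmacher. Completeness and robustness properties of min-wise independent permutations. *Random Structures & Algorithms*, 2001.
10. M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.
11. E. Cohen, R. Pagh, D. Woodruff. WOR and $p$'s: Sketches for $\ell_p$-sampling without replacement. *NeurIPS*, 2020.
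12. R. Jayaram, D. Woodruff. Perfect $L_p$ sampling in a data stream. *FOCS*, 2018.
13. R. Jayaram, D. Woodruff. Towards optimal moment estimation in streaming and distributed models. *APPROX*, 2019.
14. H. Jowhari, M. Sağlam, G. Tardos. Tight bounds for $L_p$ samplers, finding duplicates in streams, and related problems. *PODS*, 2011.
15. P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *JACM*, 2006.
16. M. Kapralov, J. Nelson, J. Pachocki, Z. Wang, D. Woodruff, M. Yahyazadeh. Optimal lower bounds for universal relation, and for samplers and finding duplicates in streams. *FOCS*, 2017.
17. R. Moulton, Y. Jiang. Maximally consistent sampling and the Jaccard index of probability distributions. *ICDM*, 2018.
18. S. Pettie, D. Wang. Universal perfect samplers for incremental streams. arXiv:2407.04931, 2024.
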